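\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\DD{\mathcal{D}}
\def\KK{\mathcal{K}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\title{Divergence of Stochastic Gradient Descent for Wide Two-Layer Physics-Informed Neural Networks Whose Activation Is Not $C^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The physics-informed loss for the Poisson equation involves two derivatives of the activation. It therefore makes sense for $\mathrm{ReLU}^2$, ELU and softsign, whose second derivatives jump. We show that for such activations the Gram matrices of a wide two-layer network stay positive definite, and yet stochastic gradient descent (SGD) can diverge. For every piecewise smooth $C^1$ activation whose second derivative jumps at the origin, and every smooth domain in dimension $d\geq2$, there is an open set of sampling distributions for which the loss grows exponentially to $m^{1-o(1)}$, where $m$ is the width. This happens for arbitrarily small step sizes, while all neurons stay near their initialization. Within this class of activations, the known linear convergence guarantee thus holds for all collocation sets if and only if the activation is $C^2$. For softsign in high dimension, divergence occurs for every collocation set in a ball of fixed radius less than one. The cause is the flux of neurons across the jump, which adds a nonsymmetric term to the tangent kernel.
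\end{abstract}

\maketitle

\section{Introduction}

Neural networks are now a common ansatz for the solutions of partial differential equations, particularly in high dimension. A physics-informed neural network (PINN) \cite{Raissi} is trained on the squared residuals of the equation and the boundary condition at a set of collocation points, with all derivatives computed by automatic differentiation.

The optimization theory of wide PINNs is built on the neural tangent kernel (NTK) \cite{Jacot,Du,Wang}. One shows that two Gram matrices are positive definite at initialization and remain so during training, and deduces that the loss decays geometrically. Gao, Gu and Ng \cite{GaoGuNg} did this for gradient descent with $\mathrm{ReLU}^3$. Jin and Wu \cite{JW} treated stochastic gradient descent (SGD) for the Poisson equation, for activations with three locally Lipschitz derivatives. Other works address more general operators and constraints \cite{ZhaoLuo,Lyu}, the extreme eigenvalues of the Gram matrices \cite{JW2}, and Adam \cite{GaoAdam}.

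The loss in \cite{JW} contains only two derivatives of the activation $\sigma$. The loss, the SGD iteration and the Gram matrices are all well defined when $\sigma''$ has a jump, as it does for $\mathrm{ReLU}^2$, ELU and softsign. In regression such a jump is even helpful, since it yields large lower bounds on the smallest Gram eigenvalue \cite{Panigrahi}. This suggests the following question: \emph{if $\sigma''$ jumps and the Gram matrices stay positive definite, does SGD still converge?}

The closest earlier works concern mis-specified gradients. Rowan \cite{Rowan} observed that automatic differentiation drops Dirac terms, and showed numerically that this spoils the deep Ritz method with ReLU. Yin et al.\ \cite{Yin} proved that a poorly chosen surrogate derivative of the step function can make training unstable near certain local minima of a population loss, whereas Eamaz \cite{Eamaz} proved convergence of straight-through SGD for wide rounded networks. Eilers, Memmesheimer and Goedeke \cite{Eilers} introduced a nonsymmetric NTK that pairs the true derivative with a surrogate one, and our kernel \eqref{K} is of this type. They justify it during training for activations with a Lipschitz derivative, assuming that its symmetric part is positive definite, and support its use for the sign activation by experiments.

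In this work we answer the question in the negative, for \emph{every} activation with such a jump. First, we justify the corrected kernel for the discontinuous loss, uniformly over all mini-batch sequences and up to an explicit self-interaction error. Second, we show that on every smooth domain in dimension $d\ge2$ this kernel has a negative $6\times6$ principal minor. The minor comes from the coupling of interior and boundary residuals, and its sign does not depend on the activation or on the size of the jump. Third, we deduce that the loss grows to $m^{1-o(1)}$ inside the lazy training regime. Fourth, for softsign we prove divergence without any condition on the arrangement of the points. To our knowledge, these are the first divergence results for wide PINNs on a linear equation with positive definite Gram matrices and arbitrarily small steps.

Section \ref{sec:pre} fixes the setting and introduces the kernel. Section \ref{sec:div} contains the general divergence theorem and its converse, Section \ref{sec:soft} treats softsign, and Section \ref{sec:concl} lists what remains open. All proofs are in the appendices. We write $|\cdot|$ for the Euclidean norm, $p$ for the standard normal density, $H=\mathbf 1_{[0,\infty)}$ and $z_\pm=\max\{\pm z,0\}$.

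\section{Preliminary}\label{sec:pre}

\subsection{Physics informed neural networks}

We use the setting of \cite{JW}. Let $\Omega$ be a smooth domain contained in the unit ball of $\R^d$. The solution of $\Delta u=f$ in $\Omega$, $u=g$ on $\partial\Omega$, is approximated by
\[
\phi(x;\theta)=\frac1{\sqrt m}\sum_{k=1}^m a_k\sigma(w_k\cdot\wt x),\qquad \wt x=(x,1),\quad w_k=(v_k,b_k)\in\R^d\times\R,\quad \theta_k=(w_k,a_k).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
{\rm(i)} The initial parameters are independent, $w_k(0)\sim\mathcal N(0,I_{d+1})$ and $a_k(0)\sim\mathrm{Unif}\{-1,1\}$.
{\rm(ii)} The activation $\sigma$ is in $C^1(\R)$. Its restrictions to $(-\infty,0]$ and $[0,\infty)$ are $C^4$, and their derivatives up to order four grow at most polynomially.
\end{assumption}

At the origin, $\sigma''$ and $\sigma'''$ denote right limits. Their jumps are
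\[
\kappa=\sigma''(0+)-\sigma''(0-),\qquad \kappa'=\sigma'''(0+)-\sigma'''(0-).
\]
Thus $\kappa=0$ for $\tanh$ and $\mathrm{ReLU}^3$, while $\kappa=2,-1,-4$ for $\mathrm{ReLU}^2$, ELU and softsign, respectively.

A \emph{collocation set} consists of $n=n_1+n_2$ distinct points $x_1,\dots,x_n$ of the closed unit ball. The first $n_1\ge1$ are labelled interior and the other $n_2\ge1$ are labelled boundary. For a labelled point $x$ and $w=(v,b)$, put
\[
\begin{aligned}
\psi_x(w)&=|v|^2\sigma''(w\cdot\wt x),& V_x(w)&=|v|^2\sigma'''(w\cdot\wt x)\,\wt x+2\sigma''(w\cdot\wt x)\,(v,0) &&\text{(interior)},\\
\psi_x(w)&=\sigma(w\cdot\wt x),& V_x(w)&=\sigma'(w\cdot\wt x)\,\wt x&&\text{(boundary)},
\end{aligned}
\]
and write $\psi_j,V_j$ when $x=x_j$. Let $(f_j,\mu_j)=(f(x_j),1/n_1)$ at interior points and $(f_j,\mu_j)=(g(x_j),\gamma/n_2)$ at boundary points, where $\gamma>0$ is the penalty parameter. Set $D=\mathrm{diag}(\mu_j)$ and $\|r\|^2=\sum_j\mu_jr_j^2$. The residuals and the loss are
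\[
r_j(\theta)=\frac1{\sqrt m}\sum_{k=1}^ma_k\psi_j(w_k)-f_j,\qquad L(\theta)=\tfrac12\|r(\theta)\|^2 .
\]
Let $\nabla r_j(\theta)=m^{-1/2}\big(a_kV_j(w_k),\psi_j(w_k)\big)_{k\le m}$. Outside a null set this is the gradient of $r_j$, and it is what automatic differentiation returns. SGD with step size $\eta$ reads
\begin{equation}\label{sgd}
\theta(t+1)=\theta(t)-\eta\sum_{j=1}^n\mu_j(t)\,r_j(\theta(t))\,\nabla r_j(\theta(t)).
\end{equation}
The mini-batch weights $\mu_j(t)\geq0$ are i.i.d.\ in $t$, independent of $\theta(0)$, and satisfy $\E\mu_j(t)=\mu_j$ and $\sum_j\mu_j(t)=1+\gamma$. This covers all batch sizes, including the full batch. We abbreviate $r(t)=r(\theta(t))$, and similarly for other quantities. The Gram matrices are
\[
G_w(\theta)_{ij}=\frac1m\sum_ka_k^2\,V_i(w_k)\cdot V_j(w_k),\qquad G_a(\theta)_{ij}=\frac1m\sum_k\psi_i(w_k)\psi_j(w_k).
\]
Their means at initialization are $G_w^\infty$ and $G_a^\infty$. We put $G=G_w+G_a$ and $G^\infty=G_w^\infty+G_a^\infty$. The matrices in \cite{JW} are these, multiplied by $D^{1/2}$ on both sides.

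\subsection{The idea of the analysis}

In lazy training each neuron moves by about $m^{-1/2}$. For an interior point $x$, about $\sqrt m$ neurons therefore cross the hyperplane $w\cdot\wt x=0$, and each crossing changes $\Delta\phi(x)$ by $\pm\kappa|v|^2m^{-1/2}$. The total effect is of order one, and the Gram matrices do not record it. Counting the net flux leads to the kernel
\begin{equation}\label{K}
K(x,x')=G^\infty(x,x')+F(x,x'),\qquad G^\infty(x,x')=\E[V_x\cdot V_{x'}+\psi_x\psi_{x'}],
\end{equation}
where $F(x,x')=0$ if $x$ is a boundary point, and otherwise
\[
F(x,x')=\kappa\,\E_v\big[|v|^2p(v\cdot x)\;\wt x\cdot\overline V_{x'}(v,-v\cdot x)\big].
\]
The bar means that $\sigma''(0)$ and $\sigma'''(0)$ are replaced by the averages of their one-sided limits, which matters only if $x'=x$. We also write $K$ and $F$ for the corresponding $n\times n$ matrices. Heuristically $\dot r=-KDr$, so an eigenvalue of $KD$ with negative real part should make the loss grow. We use the following notion.

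\begin{definition}\label{def:div}
Let $\delta\in(0,1)$. A collocation set is \emph{$\delta$-divergent} if there is $c>0$ with the following property. For every $\nu\in(0,1)$, all sufficiently large $m$, all batch sizes and all $0<\eta\le c/\log\log m$, with probability at least $1-\delta$ there is a time $T\le(c\eta)^{-1}\log m$ such that
\[
L(T)\ge m^\nu,
\]
while for all $t\le T$,
\[
\max_k|\theta_k(t)-\theta_k(0)|\le m^{-(1-\nu)/4},\qquad G_w(t)\succeq\tfrac12G_w^\infty\succ0,\qquad G_a(t)\succeq\tfrac12G_a^\infty\succ0 .
\]
\end{definition}

\begin{theorem}[informal statements]
If $\kappa=0$ and $G^\infty\succ0$, then SGD converges linearly for wide networks. If $\kappa\ne0$ and $d\ge2$, then on every smooth domain there is an open set of sampling distributions whose large samples are $\delta$-divergent. For softsign in high dimension, every collocation set in a ball of fixed radius less than one is $\delta$-divergent.
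\end{theorem}

\subsection{Static randomness}

The next two lemmas are proved in Appendix \ref{app:pre}. The first shows that a jump makes the positivity hypothesis of \cite{JW} automatic.

\begin{lemma}\label{lem:gram}
If $\kappa\ne0$, then $G_w^\infty\succ0$ and $G_a^\infty\succ0$ for every collocation set.
\end{lemma}

The second justifies \eqref{K}. For an interior index $i$, the quantity $\wt x_i\cdot V_i$ jumps across $w\cdot\wt x_i=0$ by $\beta_i(v)=\kappa'|v|^2|\wt x_i|^2+2\kappa\,v\cdot x_i$. Define $\Gamma=\frac{|\kappa|}2\max_{i\le n_1}\E[|v|^2|\beta_i(v)|]$ and
\[
u_j(t)=\eta\sum_{s<t}\mu_j(s)r_j(s),\qquad \ell_j(t)=\eta\sum_{s<t}\mu_j(s)|r_j(s)|,\qquad \ell(t)=1+\sum_j\ell_j(t).
\]

\begin{lemma}\label{lem:flux}
Fix a collocation set and $\alpha\in(0,\frac12)$. There are $\epsilon_m\to0$, radii $R_m\le m^{\alpha-1/2}\log^Cm$ and events $\mathcal E_m$ of the initialization with $\P(\mathcal E_m)\to1$, on which $|r(0)|\le\log m$ and the following hold.
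\begin{itemize}
\item[(i)] For $\theta$ in the box $\mathcal B_m=\{\max_k|\theta_k-\theta_k(0)|\le R_m\}$, the vectors $\nabla r_j(\theta)$ are within $\epsilon_m$ of $\nabla r_j(\theta(0))$, and $G_w(\theta),G_a(\theta)$ are within $\epsilon_m$ of $G_w^\infty,G_a^\infty$.
\item[(ii)] For every $\eta>0$, every sequence of mini-batches and every $t$ with $\ell(t)\le m^\alpha$, we have $\theta(t)\in\mathcal B_m$ and
\begin{equation}\label{flux}
\big|r_i(t)-r_i(0)+(Ku(t))_i\big|\le\Gamma\,\ell_i(t)\,\mathbf 1_{i\le n_1}+\epsilon_m\ell(t),\qquad i=1,\dots,n .
\end{equation}
\end{itemize}
\end{lemma}

\begin{remark}
The term $\Gamma\ell_i$ appears because the velocity of a neuron jumps on the very hyperplane it is crossing, so that it may cross many times. This term involves only the single index $i$, which has weight $1/n_1$.
\end{remark}

\section{Divergence Analysis of SGD}\label{sec:div}

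The proofs for this section are in Appendix \ref{app:div}. We first show that a linear instability survives both the error in \eqref{flux} and the mini-batch noise. Operator norms refer to $\|\cdot\|$, and $\|KD\|_{\rm HS}^2=\sum_{i,j}K_{ij}^2\mu_i\mu_j$. We say that a matrix $A$ and a projection $P$ commuting with it have an \emph{$M$-dichotomy} if $\|A\|\le M$ and, for some $\zeta\in[1/M,M]$,
\[
\|e^{-sA}P\|\le Me^{-(\zeta+1/M)s},\qquad \|e^{sA}(I-P)\|\le Me^{(\zeta-1/M)s},\qquad s\ge0 .
\]

\begin{lemma}\label{lem:inst}
For every $M\ge1$ there is $\epsilon>0$, depending only on $M$, with the following property. Let $\kappa\neq0$, let $(A,P)$ have an $M$-dichotomy, and suppose that for some $N\ge1$,
\[
\|KD\|_{\rm HS}\le MN,\qquad \|N^{-1}KD+A\|\le\epsilon,\qquad \Gamma\le\epsilon Nn_1 .
\]
Suppose also that
\begin{equation}\label{start}
\liminf_{m\to\infty}\P\big(M\|Pr(0)\|\ge1+\|r(0)\|\big)>1-\delta .
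\end{equation}
Then the collocation set is $\delta$-divergent.
\end{lemma}

A negative principal minor of the kernel produces such a dichotomy for every collocation set that imitates it.

\begin{lemma}\label{lem:cluster}
Let $\kappa\ne0$, and fix $d,\gamma,\delta$ and a bound $M_0$ on $|f|$ and $|g|$. Let $K^*$ and $G_a^*$ be the matrices of the kernels $K$ and $G_a^\infty$ at finitely many labelled points with weights $\mu^*_l>0$. Assume $\det K^*<0$ and $G_a^*\succ0$. Then there is $\epsilon>0$ such that a collocation set is $\delta$-divergent whenever $\Gamma\le\epsilon n_1$ and, for some assignment $j\mapsto l(j)$ of its points to the reference points,
\[
\max_l\Big|\sum_{l(j)=l}\mu_j-\mu_l^*\Big|\le\epsilon,\qquad \sum_{i,j}\mu_i\mu_j\Big(\big|K_{ij}-K^*_{l(i)l(j)}\big|^2+\big|G^\infty_{a,ij}-G^*_{a,l(i)l(j)}\big|^2\Big)\le\epsilon^2 .
\]
\end{lemma}

The main step is that such a minor always exists.

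\begin{lemma}\label{lem:det}
Let $d\ge2$ and $\kappa\ne0$. Every smooth domain $\Omega$ has three interior points and three boundary points, all distinct, at which $\det K<0$.
\end{lemma}

These lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\kappa\ne0$, and fix $\Omega$, $\gamma>0$, $\delta\in(0,1)$ and $M_0$. There is a weakly open set $\mathcal U$ of pairs of probability measures on the closed unit ball, containing a pair supported on $\Omega$ and $\partial\Omega$, with the following property. Every collocation set whose pair of interior and boundary empirical measures lies in $\mathcal U$ is $\delta$-divergent, for all data with $|f|,|g|\le M_0$. In particular:
\begin{itemize}
\item[(i)] There are smooth, strictly positive densities on $\overline\Omega$ and $\partial\Omega$ whose i.i.d.\ samples are $\delta$-divergent with probability tending to one as $n_1,n_2\to\infty$.
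\item[(ii)] There is a smooth domain on which this holds for the uniform distributions.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem 3.1 of \cite{JW} concerns the first time $S$ at which a neuron leaves a neighborhood of its initialization, whose radius is at least an inverse power of $\log m$. It concludes that $S=\infty$ with high probability, and that $\E[L(t)\mathbf 1_{S=\infty}]\le(1-c_0\eta)^tL(0)$ with $c_0>0$ independent of $m$. Summing over $t$ gives $\P(\sup_tL(t)\ge m^\nu,\,S=\infty)\le L(0)/(c_0\eta m^\nu)$. Taking $\eta=c/\log\log m$ shows that this conclusion fails for a $\delta$-divergent set. Moreover $T<S$, so the loss grows while the neurons and the Gram matrices behave as in that proof. The activations here lie outside the assumptions of \cite{JW}.
\end{remark}

\begin{remark}
The proof shows that $L(t)\ge c'e^{c'\eta t}$ up to time $T$, along times spaced $O(1/\eta)$ apart. The factor $\log\log m$ serves only to average the mini-batches. For full batch gradient descent, every $\eta\le c$ is allowed.
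\end{remark}

For completeness we record the converse. It is a routine variant of \cite[Theorem 3.1]{JW} in which $\sigma'''$ may jump.

\begin{theorem}\label{thm:conv}
Let $\kappa=0$ and $\lambda=\lambda_{\min}(D^{1/2}G^\infty D^{1/2})>0$, and put $S'=\inf\{t:\ell(t)>m^{1/4}\}$. There are $c,C>0$ such that, for large $m$, all $\eta\le c$ and every initialization in the event $\mathcal E_m$ with $\alpha=\frac13$,
\[
\P(S'<\infty)\le Cm^{-1/4}\log m,\qquad \E[L(t)\mathbf 1_{S'=\infty}]\le(1-\eta\lambda)^tL(0)\quad\text{for all }t .
\]
\end{theorem}

Hence, under Assumption \ref{ass} and on any smooth domain with $d\ge2$, positive definite Gram matrices guarantee linear convergence in this sense if and only if $\sigma\in C^2(\R)$.

\section{The Softsign Activation}\label{sec:soft}

For $\sigma(z)=z/(1+|z|)$ no special arrangement of the points is needed. Here $\sigma''$ increases on each half-line but drops by $4$ at the origin, and the drop outweighs the slope that SGD sees. The proofs are in Appendix \ref{app:soft}.

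\begin{lemma}\label{lem:soft}
Let $\sigma$ be softsign and $\rho\in(0,1)$. There are $c_0,C_0,d_0>0$, depending only on $\rho$, such that for $d\ge d_0$ and all interior points with $|x|,|x'|\le\rho$,
\[
-C_0d^2\le K(x,x')\le-c_0d^2,\qquad G_a^\infty(x,x')\ge c_0d^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:soft}
Let $\sigma$ be softsign, $\delta\in(0,1)$, $|f|\le M_0d$ and $|g|\le M_0$. Every collocation set in $\{|x|\le\rho\}$, of any size, is $\delta$-divergent in each of the following cases:
\begin{itemize}
\item[(i)] $\rho<1$ is arbitrary and $d^2\ge C(1+\gamma)$, where $C=C(\rho,\delta,M_0)$;
\item[(ii)] $d\ge1$ and $\gamma>0$ are arbitrary and $\rho\le\rho_0$, where $\rho_0=\rho_0(d,\gamma,\delta,M_0)>0$.
\end{itemize}
\end{theorem}

\section{Concluding remarks and discussions}\label{sec:concl}

We have shown that a jump of $\sigma''$, however small, breaks the link between positive definite Gram matrices and the convergence of SGD. The failure is caused by training the hidden layer. If that layer is frozen, the problem is linear least squares, and Lemma \ref{lem:gram} shows that its Gram matrix is positive definite with high probability for large $m$.

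The results have several limitations. The constants are not explicit, and the growth rate in Theorem \ref{thm:main} may be very small. We do not decide whether $\mathrm{ReLU}^2$ or ELU diverges under uniform sampling on a prescribed domain, such as a ball. We also say nothing about the dynamics after the loss has reached $m^{1-o(1)}$. Finally, when $\kappa\ne0$ and $KD$ is stable, \eqref{flux} is too coarse to decide whether the loss tends to zero. That would require following the neurons that cross a hyperplane repeatedly.

\appendix

\section{Proofs for section \ref{sec:pre}}\label{app:pre}

\subsection{Proof of Lemma \ref{lem:gram}}

We use the hyperplane argument of \cite{Du,GaoGuNg}. The hyperplanes $\mathcal H_j=\{w\cdot\wt x_j=0\}$ are distinct. Suppose that $\sum_jc_j\psi_j=0$, respectively $\sum_jc_jV_j=0$, almost everywhere. Take a point of $\mathcal H_i$ that has $v\ne0$ and lies on no other hyperplane. If $i$ is interior, then $\psi_i$ and $V_i$ have the nonzero jumps $\kappa|v|^2$ and $\kappa'|v|^2\wt x_i+2\kappa(v,0)$ there. If $i$ is a boundary index, then $\partial_b^2\psi_i$ and $\partial_bV_i$ have the nonzero jumps $\kappa$ and $\kappa\wt x_i$. The other terms have no such jump, so $c_i=0$. \qed

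\subsection{Proof of Lemma \ref{lem:flux}}

Constants may depend on the collocation set and the data, and $\Lambda$ denotes a deterministic power of $\log m$ that may change from line to line. Parameters without a time argument are initial values. Write $\Psi_j(\theta_k)=(a_kV_j(w_k),\psi_j(w_k))$ and $z_{kj}=w_k\cdot\wt x_j$. With probability tending to one, $\max_k|w_k|\le\log m$, $|r(0)|\le\log m$, and both Gram matrices are within $m^{-1/4}$ of their means.

\emph{Step 1: critical neurons.} Fix a power $\Lambda_0\ge\log m$ of $\log m$ such that $2|V_j|+|\psi_j|\le\Lambda_0$ on $\{|w|\le3\log m\}$. For an integer $1\le\bar\ell\le\lceil m^\alpha\rceil$ put $\varrho=\Lambda_0\bar\ell/\sqrt m$, and let $R_m$ be the largest of these values. Call neuron $k$ \emph{critical for $j$} if $|z_{kj}|\le2\varrho$. Otherwise the ball of radius $\varrho$ about $w_k$ misses $\mathcal H_j$.

For $i\ne j$ the pair $(z_{ki},z_{kj})$ has a bounded density, and $m\varrho^2\ge\log^2m$. By Chernoff's bound, with probability tending to one and for all $\bar\ell$, at most $Cm\varrho$ neurons are critical for some index, and at most $Cm\varrho^2$ are critical for two indices. If $\max_k|\theta'_k-\theta_k|\le\varrho$, it follows that $|\nabla r_j(\theta')-\nabla r_j(\theta)|^2\le\Lambda(\varrho^2+\varrho)$. This proves (i).

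\emph{Step 2: isolating the jumps.} Let $\ell(t)\le m^\alpha$, take $\bar\ell=\lceil\ell(t)\rceil$, and write $u=u(t)$, $\ell_i=\ell_i(t)$. Induction on $s$ in \eqref{sgd} gives $|\theta_k(s)-\theta_k|\le\varrho$ for all $s\le t$ and all $k$. Let $z_{ki}(t)=w_k(t)\cdot\wt x_i$, and define $e_k$ by
\[
a_k(t)\psi_i(w_k(t))-a_k\psi_i(w_k)=-\frac1{\sqrt m}\sum_ju_j\,\Psi_i(\theta_k)\cdot\Psi_j(\theta_k)+\mathbf 1_{i\le n_1}\,\kappa a_k|v_k|^2\big(H(z_{ki}(t))-H(z_{ki})\big)+e_k .
\]
If $k$ is not critical, then $\theta_k(t)-\theta_k=-m^{-1/2}\sum_ju_j\Psi_j(\theta_k)+O(\Lambda\varrho^2)$, and Taylor's formula gives $|e_k|\le\Lambda\varrho^2$. For every $k$ we have $|e_k|\le\Lambda\varrho$, because $\sigma$ and $\sigma''-\kappa H$ are locally Lipschitz. Summing over $k$,
\begin{equation}\label{split}
r_i(t)-r_i(0)=-(G(0)u)_i+\mathbf 1_{i\le n_1}J_i+O(\Lambda\sqrt m\varrho^2),\qquad J_i=\frac\kappa{\sqrt m}\sum_ka_k|v_k|^2\big(H(z_{ki}(t))-H(z_{ki})\big).
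\end{equation}

\emph{Step 3: removing the dependence on the trajectory.} Fix $i\le n_1$ and let $w_k^\circ=(v_k,-v_k\cdot x_i)\in\mathcal H_i$. Suppose that $k$ is critical for $i$ only. Passing from $w_k$ to $w_k^\circ$ changes the bias by at most $2\varrho$, so it crosses no $\mathcal H_j$ with $j\ne i$. Hence for $s\le t$,
\[
V_j(w_k(s))=V_j(w_k^\circ)+O(\Lambda\varrho)\quad(j\ne i),\qquad \big|\wt x_i\cdot V_i(w_k(s))-\wt x_i\cdot\overline V_i(w_k^\circ)\big|\le\tfrac12|\beta_i(v_k)|+\Lambda\varrho .
\]
Summing the updates gives $|z_{ki}(t)-\hat z_k|\le\tau_k$, where
\[
\hat z_k=z_{ki}-\frac{a_k}{\sqrt m}\sum_ju_j\,\wt x_i\cdot\overline V_j(w_k^\circ),\qquad \tau_k=\frac{|\beta_i(v_k)|\,\ell_i}{2\sqrt m}+\Lambda\varrho^2 .
\]
After enlarging $\Lambda$, this remains true when $u_j$ and $\ell_i$ are rounded toward zero to multiples of $1/m$, and we use the rounded values from now on. If $k$ is not critical for $i$, then $z_{ki}$, $\hat z_k$ and $z_{ki}(t)$ have the same sign. Doubly critical neurons contribute $O(\Lambda\sqrt m\varrho^2)$. Therefore
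\begin{equation}\label{sandwich}
\Big|J_i-\frac1{\sqrt m}\sum_kX_k\Big|\le\frac1{\sqrt m}\sum_kY_k+\Lambda\sqrt m\varrho^2,
\end{equation}
where $X_k=\kappa a_k|v_k|^2(H(\hat z_k)-H(z_{ki}))$ and $Y_k=|\kappa||v_k|^2\mathbf 1_{|\hat z_k|\le\tau_k}$, both set to zero if $|v_k|>\log m$.

\emph{Step 4: concentration.} The triple $(u,\ell_i,\bar\ell)$ ranges over a deterministic set of size polynomial in $m$, on which $\sum_j|u_j|\le\bar\ell$ and $\ell_i\le\bar\ell$. For a fixed triple the pairs $(X_k,Y_k)$ are i.i.d. Given $(a_k,v_k)$, the variable $z_{ki}$ has the density $p(\cdot-v_k\cdot x_i)$, which is Lipschitz and at most $\frac12$, while $\hat z_k-z_{ki}$ and $\tau_k$ are constants. Since $a_k^2=1$ and the truncation error is smaller than every power of $1/m$,
\[
\E X_k=-m^{-1/2}(Fu)_i+O(\varrho^2),\qquad \E Y_k\le m^{-1/2}\Gamma\ell_i+\Lambda\varrho^2 .
\]
Both variables are bounded by $\Lambda$ and have second moments at most $\Lambda\varrho$. By Bernstein's inequality and a union bound, with probability tending to one the two normalized sums in \eqref{sandwich} are within $\Lambda\sqrt\varrho$ of their means, for all triples and all $i$. Undoing the rounding costs $O(1/m)$. Finally,
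\[
\Lambda\sqrt m\varrho^2+\Lambda\sqrt\varrho\le\Lambda\big(m^{\alpha-1/2}+m^{-1/4}\big)\ell(t),
\]
so \eqref{split} and \eqref{sandwich} give \eqref{flux}. All events used depend only on the initialization. \qed

\section{Proofs for section \ref{sec:div}}\label{app:div}

\subsection{Preliminary properties of the kernel}\label{app:reg}

The kernels $G^\infty$ and $F$ are bounded on the unit ball, and are invariant when one orthogonal map is applied to both points. By dominated convergence, $G_w^\infty$ and $G_a^\infty$ are continuous, and so is $F(x,x')$ when $x'$ is a boundary point.

For two interior points, write $\sigma''$ and $\sigma'''$ as continuous functions plus $\frac\kappa2\sgn$ and $\frac{\kappa'}2\sgn$. The term containing $\kappa'$ is odd in $v$ and has mean zero. Hence
\begin{equation}\label{sing}
K(x,x')=(\text{continuous function})+\mathfrak c(x,x'-x),\qquad \mathfrak c(x,\xi)=\kappa^2\E\big[|v|^2p(v\cdot x)(v\cdot x)\sgn(v\cdot\xi)\big].
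\end{equation}
The function $\mathfrak c$ is continuous for $\xi\neq0$, and it is odd and homogeneous of degree zero in $\xi$. Pairing $v$ with its reflection in $x^\perp$ shows that $\sgn\mathfrak c(x,\xi)=\sgn(x\cdot\xi)$. If $|x|=|x'|$, then $x\cdot(x'-x)=-|x'-x|^2/2$. Consequently
\begin{equation}\label{tang}
K(x,x')\to K(x^*,x^*)\qquad\text{as }x,x'\to x^*\text{ with }|x|=|x'| .
\end{equation}
If $x^*=0$, the constraint $|x|=|x'|$ is not needed, since $\mathfrak c(x,\xi)=O(|x|)$.

\subsection{Proof of Lemma \ref{lem:inst}}

We construct a Chetaev function, as in the classical instability theorem \cite[Chapter 4]{Khalil}, and include in it the accumulated error in \eqref{flux}. The constants $C$ and those in $O(\cdot)$ depend only on $M$. In this proof, absolute values of vectors and matrices and inequalities between vectors are taken entrywise.

Fix $\nu/2<\alpha'<\alpha<(1+\nu)/4$, and work on the intersection of $\mathcal E_m$ with the event in \eqref{start}. Put $\KK=KD/N$, so that the matrix $|\KK|$ has norm at most $M$. Define
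\[
U_j=Nu_j/\mu_j,\qquad W_j=N\ell_j/\mu_j,\qquad \hat r(t)=r(0)-\KK U(t),\qquad Z(t)=1+\|r(0)\|+\|W(t)\| .
\]
Then $|U|\le W$, $W$ is nondecreasing, $\|\hat r\|\le MZ$ and $\ell\le\sqrt{1+\gamma}\,Z$. Let $e$ be the positive constant vector with $\|e\|=1$. For large $m$, \eqref{flux} gives
\begin{equation}\label{err}
|r(s)-\hat r(s)|\le\epsilon\big(W(s)+Z(s)e\big)\qquad\text{whenever }Z(s)\le2m^{\alpha'} .
\end{equation}

\emph{Step 1: averaging over blocks.} Let $B=\lfloor\epsilon/(N\eta)\rfloor$ and $\tau=N\eta B$. For small $\eta$ we have $\tau\in[\epsilon/2,\epsilon]$. Call a block $[t,t+B)$ with $t\in B\mathbb N_0$ \emph{balanced} if
\[
\Big|\frac1B\sum_{s=t}^{t+B-1}\mu_j(s)-\mu_j\Big|\le\epsilon\mu_j\qquad\text{for all }j .
\]
By Hoeffding's inequality, a block fails to be balanced with probability at most $2ne^{-c_1/\eta}$, where $c_1>0$ does not depend on $m$ or on the batch sizes. If $\eta\le c_1/(2\log\log m)$, then the first $\lceil\log^{3/2}m\rceil$ blocks are all balanced with probability tending to one. We assume this from now on.

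Consider a balanced block with $Z:=Z(t)\le m^{\alpha'}$. Suppose that $Z(t')\le2Z$ for some $t'\in[t,t+B)$. By \eqref{err}, for all $s\le t'$,
\[
|r(s)|\le|r(0)|+|\KK|W(t')+\epsilon\big(W(t')+Z(t')e\big).
\]
The right side does not depend on $s$ and has norm at most $CZ$. Thus $\|W(t'+1)-W(t)\|\le C\tau Z\le Z$ if $\epsilon$ is small. By induction, $Z(t+B)\le2Z$ and $\|W(t+B)-W(t)\|\le C\tau Z$.

For all $s$ in the block we now have
\[
|r(s)-\hat r(t)|\le|\KK|\big(W(t+B)-W(t)\big)+\epsilon\big(W(t+B)+2Ze\big),
\]
where the right side is a fixed vector of norm $O(\epsilon Z)$. Since the block is balanced, the increments of $U$ and $W$ over it are $\tau\hat r(t)+O(\epsilon\tau Z)$ and $\tau|\hat r(t)|+O(\epsilon\tau Z)$. Hence
\begin{equation}\label{block}
\hat r(t+B)=\hat r(t)+\tau A\hat r(t)+O(\epsilon\tau Z),\qquad Z(t+B)\le Z+\tau\|\hat r(t)\|+O(\epsilon\tau Z).
\end{equation}

\emph{Step 2: the Chetaev function.} Define the quadratic forms
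\[
Q_+(y)=\int_0^\infty e^{2\zeta s}\|e^{-sA}Py\|^2\,ds,\qquad Q_-(y)=\int_0^\infty e^{-2\zeta s}\|e^{sA}(I-P)y\|^2\,ds .
\]
They satisfy $Q_\pm(y)\le\frac12M^3\|y\|^2$ and $Q_+(y)\ge\|Py\|^2/(2M)$. Their derivatives in the direction $Ay$ are $2\zeta Q_++\|Py\|^2$ and $2\zeta Q_--\|(I-P)y\|^2$. Let $\vartheta=1/(8M^6)$ and $Q=Q_+-2\vartheta Q_-$. The derivative of $Q$ in the direction $Ay$ is then at least $2\zeta Q(y)+\vartheta\|y\|^2$. Put
\[
\mathcal V(t)=Q(\hat r(t))-\vartheta\zeta Z(t)^2 .
\]
By \eqref{block} and $\tau\le\epsilon$,
\begin{align*}
\frac{\mathcal V(t+B)-\mathcal V(t)}\tau&\ge2\zeta Q(\hat r)+\vartheta\|\hat r\|^2-2\vartheta\zeta Z\|\hat r\|-C\epsilon Z^2\\
&=2\zeta\mathcal V(t)+\vartheta\big(\|\hat r\|-\zeta Z\big)^2+(\vartheta\zeta^2-C\epsilon)Z^2\ \ge\ 2\zeta\mathcal V(t),
\end{align*}
provided that $\epsilon$ is small in terms of $M$. The event in \eqref{start} gives
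\[
\mathcal V(0)\ge\Big(\frac1{2M^3}-\vartheta M^3-\vartheta M\Big)Z(0)^2\ge\frac1{4M^3}.
\]

\emph{Step 3: conclusion.} While $Z\le m^{\alpha'}$, each block multiplies $\mathcal V$ by at least $1+2\zeta\tau$, and $\mathcal V\le M^5Z^2$. So within $C\epsilon^{-1}\log m$ blocks there is a first block endpoint $T$ with $Z(T)>m^{\alpha'}$, and $Z(T)\le2m^{\alpha'}$. Since $\mathcal V(T)>0$, we have $M^3\|\hat r(T)\|^2\ge\vartheta\zeta Z(T)^2$. For small $\epsilon$, \eqref{err} then gives $\|r(T)\|\ge Z(T)/C$, so $L(T)\ge m^\nu$ for large $m$. Also $\ell(T)\le m^\alpha$, so the remaining requirements of Definition \ref{def:div} follow from Lemmas \ref{lem:gram} and \ref{lem:flux}. \qed

\subsection{Proof of Lemma \ref{lem:cluster}}

Let $D^*=\mathrm{diag}(\mu_l^*)$. Since $\det(K^*D^*)<0$, the real matrix $A^*=-K^*D^*$ has a positive eigenvalue. Choose a smaller number $\zeta>0$ that is not the real part of any eigenvalue. Let $P^*\ne0$ be the spectral projection for the eigenvalues with real part above $\zeta$.

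Let $E$ extend a vector to $\R^n$ by $(Ey)_j=y_{l(j)}$, and let $E^\dagger$ take $\mu$-averages over the classes $\{j:l(j)=l\}$, so that $E^\dagger E=I$. Put $A=EA^*E^\dagger$ and $P=EP^*E^\dagger$. These act as $A^*$ and $P^*$ on the range of $E$ and vanish on its orthogonal complement. For small $\epsilon$ the class masses are within a factor two of $\mu_l^*$. Hence $(A,P)$ has an $M$-dichotomy, with $M$ independent of $\epsilon$ and of the collocation set. The hypotheses give $\|KD+A\|_{\rm HS}=O(\epsilon)$, and $\|KD\|_{\rm HS}$ is bounded.

By the central limit theorem, $E^\dagger r(0)$ converges in law to a Gaussian vector with covariance $G_a^*+O(\epsilon)\succeq\frac12G_a^*$. Applying a nonzero row of $P^*$ gives $\limsup_m\P(\|Pr(0)\|\le s)\le Cs$ for $s>0$, whatever the mean is. Moreover $\E\|r(0)\|^2\le C$. Thus \eqref{start} holds after enlarging $M$, again uniformly. For small $\epsilon$, Lemma \ref{lem:inst} applies with $N=1$. \qed

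\subsection{Proof of Lemma \ref{lem:det}}

\emph{Step 1: the points.} After a rotation, a point of $\overline\Omega$ farthest from the origin is $y_0=\rho e_1$, with $\rho>0$. The outer normal there is $e_1$. So near $y_0$ the boundary meets the $(e_1,e_2)$-plane in a smooth curve $y(s)=y_0+se_2+O(s^2)$. Put $\omega=|\wt y_0|=\sqrt{1+\rho^2}$. For numbers $t_1<t_2<t_3$ chosen in Step 4 and small $h>0$, take the boundary points $y(ht_1),y(ht_2),y(ht_3)$ and the interior points
\[
x_\circ=y_0-2h\omega e_1,\qquad x_\pm=y_0-h\omega e_1\pm he_2 .
\]

We apply the following operations to both the rows and the columns of $K$. Replace $x_-$ by the entry at $x_+$ minus the entry at $x_-$, and label the result $\mathrm d$. Replace the three boundary points by the divided differences in $s$ of orders $0,1,2$ at the nodes $ht_i$, and label them $0,1,2$. Finally multiply column $2$, but not row $2$, by $h$. The sign of the determinant does not change. We claim that, as $h\to0$, the resulting matrix in the order $\circ,+,0,1,\mathrm d,2$ is
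\begin{equation}\label{limit}
\begin{pmatrix}
k&k+c&k_1&*&0&*\\
k-c&k&k_1&*&0&*\\
k_2&k_2&g_0&0&0&0\\
0&0&0&g_1&0&0\\
0&0&0&*&0&\mathfrak b\\
{*}&*&*&*&\mathfrak a&*
\end{pmatrix}+o(1).
\end{equation}
Here the stars are bounded, the named entries do not depend on $h$, $g_0,g_1>0$ and $c\ne0$. Expansion along column $\mathrm d$ shows that the determinant then tends to $-\mathfrak a\mathfrak b\,g_0g_1c^2$.

\emph{Step 2: proof of \eqref{limit}.} Write $\mathsf I_x=(V_x,\psi_x)$ for interior points and $\mathsf B_y=(V_y,\psi_y)$ for boundary points, so that $G^\infty$ is their Gram matrix in $L^2(\mathcal N(0,I_{d+1}))$. Let $\mathsf B^0,\mathsf B^1,\mathsf B^2$ be the divided differences of $\mathsf B_{y(s)}$. Let $\Sigma=\{|w\cdot\wt y_0|\le Ch|v|\}$, with $C$ so large that off $\Sigma$ no kink lies between the points. Up to factors polynomial in $|w|$,
\[
\mathsf I_x,\ \mathsf B^0,\ \mathsf B^1=O(1),\qquad \mathsf B^2=O(1+h^{-1}\mathbf 1_\Sigma),\qquad \mathsf I_{x_+}-\mathsf I_{x_-}=O(h+\mathbf 1_\Sigma),
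\]
and every such polynomial has Gaussian integral $O(h)$ over $\Sigma$. So the contribution of $G^\infty$ is bounded in all entries. It is $O(h)$ in row $\mathrm d$ and in columns $\mathrm d$ and $2$, except in row $2$.

Moreover, $\mathsf I_{x_\circ},\mathsf I_{x_+}\to\mathsf I_{y_0}$, $\mathsf B^0\to\mathsf B_{y_0}\ne0$ and $\mathsf B^1\to\partial_{e_2}\mathsf B_{y_0}$ in $L^2$. The last vector is nonzero, since it has the component $v_2\sigma'(w\cdot\wt y_0)$. It is orthogonal to $\mathsf I_{y_0}$ and $\mathsf B_{y_0}$, because their inner products with $\mathsf B_{y_0+se_2}$ are even in $s$. As $F$ vanishes in the boundary rows, this gives rows $0$ and $1$.

The interior block follows from \eqref{sing}, \eqref{tang} and the reflection $e_2\mapsto-e_2$, with $c=\mathfrak c(y_0,\omega e_1+e_2)>0$.

For an interior point $x$ and a boundary point $y$,
\[
F(x,y)=\kappa\,(\wt x\cdot\wt y)\,\E\big[|v|^2p(v\cdot x)\,\sigma'(v\cdot(y-x))\big].
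\]
Near zero, $\sigma'(z)$ is an affine function plus $\frac\kappa2|z|+O(z^2)$. For $x=y_0+h\xi$ with bounded $\xi$ and $t$, this gives
\begin{equation}\label{Fexp}
F(x,y(ht))=F_0+hF_1t+h\,\frac{\kappa^2\omega^2}2\,\E\big[|v|^2p(\rho v_1)\,|v\cdot(te_2-\xi)|\big]+O(h^2).
\end{equation}
Here $F_0$ and $F_1$ are bounded and independent of $t$, and the limit of $F_0$ as $h\to0$ does not depend on $\xi$. This gives the remaining entries of \eqref{limit}, apart from the existence of the limit $\mathfrak a$, which is shown next.

\emph{Step 3: the entries $\mathfrak a$ and $\mathfrak b$.} Write $[t_1,t_2,t_3]$ for the second divided difference in $t$, and put
\[
\DD q=[t_1,t_2,t_3]\big(q(\cdot-1)-q(\cdot+1)\big),\qquad R(t)=\sqrt{1+t^2}.
\]
We use two Gaussian identities, the second for a unit vector $\xi$:
\[
\E[p(\rho v_1)q(v)]=\frac{p(0)}\omega\,\E\,q(v_1/\omega,v_2,\dots,v_d),\qquad \E[v_i^2|\xi\cdot v|]=\sqrt{2/\pi}\,(1+\xi_i^2).
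\]
With \eqref{Fexp}, they give
\[
\mathfrak b=\frac{\kappa^2\omega^2}2\,\DD\,\E\big[|v|^2p(\rho v_1)\,|\omega v_1+tv_2|\big]=\frac{\kappa^2}{2\pi\omega}\Big((d\omega^2+1)\,\DD R-\rho^2\,\DD(1/R)\Big).
\]

Next, $\mathfrak a=\lim_{h\to0}\E[\mathsf B^2\cdot(\mathsf I_{x_+}-\mathsf I_{x_-})]$. The complement of $\Sigma$ contributes $O(h)$. On $\Sigma$ substitute $b=-\rho v_1+hz$. For almost every $(v,z)$,
\begin{align*}
h\mathsf B^2&\to\kappa\,[t_1,t_2,t_3](z+tv_2)_+\,(\wt y_0,0),\\
\wt y_0\cdot(V_{x_+}-V_{x_-})&\to(\kappa'\omega^2|v|^2+2\kappa\rho v_1)\big(H(z-\omega v_1+v_2)-H(z-\omega v_1-v_2)\big).
\end{align*}
The divided difference annihilates affine functions, so we may replace $(z+tv_2)_+$ by $(z+tv_2)_-$. Dominated convergence and integration in $z$ give
\[
\mathfrak a=\frac\kappa2\,\DD\,\E\big[p(\rho v_1)(\kappa'\omega^2|v|^2+2\kappa\rho v_1)(\omega v_1+tv_2)_-^2\big].
\]
By the symmetry $v\mapsto-v$, the term with $\kappa'$ is a quadratic polynomial in $t$, which $\DD$ annihilates. Since $\E[v_1(v_1+tv_2)_-^2]=-\sqrt{2/\pi}\,R(t)$, we obtain
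\[
\mathfrak a=-\frac{\kappa^2\rho}{\pi\omega^2}\,\DD R .
\]

\emph{Step 4: the nodes.} By Step 3, $\mathfrak a\mathfrak b>0$ as soon as
\begin{equation}\label{ratio}
0<\frac{\DD R}{\DD(1/R)}<\frac{\rho^2}{d\omega^2+1}.
\end{equation}
Let $q_1(t)=R(t-1)-R(t+1)$ and $q_2(t)=1/R(t-1)-1/R(t+1)$. Then $q_1(\mp\infty)=\pm2$, $q_2(\pm\infty)=0$, $q_1(0)=q_2(0)=0$, and $q_2<0$ on $(-\infty,0)$. Up to the factor $(t_2-t_1)(t_3-t_2)$, the number $[t_1,t_2,t_3]q$ is the height at $t_2$ of the chord over $[t_1,t_3]$, minus $q(t_2)$.

Fix $t_2<0$, take $t_3=-3t_1$, and let $t_1\to-\infty$. The chord heights of $q_1$ and $q_2$ tend to $1$ and $0$. So the ratio in \eqref{ratio} tends to
\[
\frac{1-q_1(t_2)}{-q_2(t_2)} .
\]
This function is continuous on $(-\infty,0)$. It tends to $-\infty$ as $t_2\to-\infty$ and to $+\infty$ as $t_2\to0$. We can therefore choose $t_2$, and then $t_1$, so that \eqref{ratio} holds. The limit $-\mathfrak a\mathfrak b\,g_0g_1c^2$ is then negative, and $\det K<0$ for small $h$. \qed

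\subsection{Proof of Theorem \ref{thm:main}}

Take the six points of Lemma \ref{lem:det} as reference points, with weights $\frac13$ in the interior and $\frac\gamma3$ on the boundary. Lemma \ref{lem:gram} gives $G_a^*\succ0$. Let $\epsilon$ be given by Lemma \ref{lem:cluster}, and assign each labelled point to a nearest reference point with the same label.

Through each interior reference point draw a short arc in $\Omega$ of a circle centred at the origin. Let $\mu^{\rm int}$ be the average of the uniform measures on the three arcs, and let $\mu^{\rm bd}$ be uniform on the three boundary reference points. The double sum in Lemma \ref{lem:cluster} is the integral of a bounded function against the product of the measure $\sum_j\mu_j\delta_{x_j}$ with itself. By \eqref{tang} and the continuity properties in Appendix \ref{app:reg}, the same integral for $\mu^{\rm int}+\gamma\mu^{\rm bd}$ is below $\epsilon^2/2$ if the arcs are short.

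Since $\mu^{\rm int}$ has no atoms, the discontinuities of the integrand form a null set for the product measure. So this integral and the class masses are weakly continuous at $(\mu^{\rm int},\mu^{\rm bd})$. For the same reason, an empirical measure close to $\mu^{\rm int}$ must have large $n_1$, while $\Gamma$ is bounded uniformly. Hence Lemma \ref{lem:cluster} applies throughout a weak neighborhood $\mathcal U$ of $(\mu^{\rm int},\mu^{\rm bd})$.

Pairs with smooth positive densities on $\overline\Omega$ and $\partial\Omega$ approximate this pair weakly, and empirical measures of i.i.d.\ samples converge weakly almost surely. This proves (i).

For (ii), start from a domain compactly contained in the unit ball and form a new domain as follows. Take thin tubular neighborhoods of the three arcs, of equal volume. Join them to each other and to the three boundary reference points by much thinner tubes. Inside a small ball about each of the latter points, attach a long coiled tube, so that the three coils have equal and very large surface measure but negligible volume. After smoothing the junctions, the normalized volume and surface measures are as close to $(\mu^{\rm int},\mu^{\rm bd})$ as we wish. \qed

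\subsection{Proof of Theorem \ref{thm:conv}}

If $t<S'$, then \eqref{flux} gives $|r(t)|\le Cm^{1/4}$. Hence $\ell(t+1)\le m^{1/3}$, and both $\theta(t)$ and $\theta(t+1)$ lie in the convex set $\mathcal B_m$. Since $\kappa=0$, each $r_j$ is Lipschitz along the segment between them, and its derivative there is given by $\nabla r_j$ almost everywhere. By Lemma \ref{lem:flux}(i),
\[
r(t+1)=r(t)-\eta\big(G^\infty+O(\epsilon_m)\big)\,\mathrm{diag}(\mu_j(t))\,r(t).
\]
The conditional mean of $L(t+1)$ is thus at most $(1-2\eta\lambda+C\eta\epsilon_m+C\eta^2)L(t)\le(1-\eta\lambda)L(t)$. By induction, $\E[L(t)\mathbf 1_{S'>t}]\le(1-\eta\lambda)^tL(0)$. Consequently
\[
\E\,\ell(S')\le1+C\eta\sum_{t\ge0}(1-\eta\lambda)^{t/2}\sqrt{L(0)}\le C\log m,
\]
and Markov's inequality bounds $\P(S'<\infty)$. \qed

\section{Proofs for section \ref{sec:soft}}\label{app:soft}

For softsign, $\sigma''(z)=-2\sgn(z)(1+|z|)^{-3}$ and $\sigma'''(z)=6(1+|z|)^{-4}$ for $z\neq0$. Thus $\kappa=-4$, $\kappa'=0$, $\sigma'''$ is Lipschitz, and $\Gamma\le Cd\rho$ for points in $\{|x|\le\rho\}$.

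\subsection{Proof of Lemma \ref{lem:soft}}

Let $z=w\cdot\wt x$ and $z'=w\cdot\wt x'$. All derivatives of $\sigma$ that occur are bounded, and $|v|^4=d^2+O(d^{3/2})$ in $L^2$. The terms of \eqref{K} without the factor $|v|^4$ are $O(d)$. Hence $G_a^\infty(x,x')=d^2\E[\sigma''(z)\sigma''(z')]+O(d^{3/2})$ and $K(x,x')=d^2k+O(d^{3/2})$, where
\[
k=\E[\sigma''(z)\sigma''(z')]+(\wt x\cdot\wt x')\Big(\E[\sigma'''(z)\sigma'''(z')]+\kappa\,\E\big[p(v\cdot x)\,\sigma'''(v\cdot(x'-x))\big]\Big).
\]
The bracket pairs $\sigma'''(z')$ with the distributional derivative $\sigma'''+\kappa\delta_0$ of $\sigma''$ at $z$. Gaussian integration by parts in the direction $\wt x'$ therefore gives
\[
k=\E[\sigma''(z)\chi(z')],\qquad \chi(s)=\sigma''(s)+s\sigma'''(s)-|\wt x'|^2\sigma^{(4)}(s).
\]
Both $\sigma''$ and $\chi$ are odd. For $s>0$ we have $\sigma''(s)<0$ and, since $|\wt x'|\ge1$,
\[
\chi(s)\ge\frac{-2(1+s)^2+6s(1+s)+24}{(1+s)^5}=\frac{4s^2+2s+22}{(1+s)^5}>0 .
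\]
The variances of $z,z'$ lie in $[1,2]$, and their covariance is $\wt x\cdot\wt x'\ge1-\rho^2>0$. For $s,s'>0$, a centred Gaussian density with positive covariance is larger at $(s,s')$ than at $(s,-s')$. It follows that $k<0<\E[\sigma''(z)\sigma''(z')]$, and this is also clear when the correlation is one. Both quantities are continuous functions of the covariance matrix, which lies in a compact set that does not depend on $d$. The lemma follows. \qed

\subsection{Proof of Theorem \ref{thm:soft}}

(i) Constants depend only on $\rho$ and $M_0$, and we may assume $\gamma\le d^2$. Take $N=d^2$. Let $A$ equal $-KD/d^2$ on the interior block and zero elsewhere. The mixed entries of $K$ are $O(d)$ and the boundary entries are $O(1)$. Thus
\[
\|KD\|_{\rm HS}\le CN,\qquad \|N^{-1}KD+A\|\le C\sqrt\gamma/d,\qquad \Gamma/N\le C/d .
\]
By Lemma \ref{lem:inst}, it remains to obtain a dichotomy and \eqref{start} with $M=M(\rho,\delta,M_0)$.

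On the interior block, $c_0\mu_j\le A_{ij}\le C_0\mu_j$ by Lemma \ref{lem:soft}, and we may assume $\vartheta:=c_0/C_0\le\frac12$. The Perron eigenvalue $\lambda_0$ lies in $[c_0,C_0]$. Let $\varphi$ and $\varphi'$ be the Perron eigenvectors of $A$ and of its adjoint, supported on the interior points and normalized to have $\mu$-mean one there. The eigenvalue equations show that their interior entries lie in $[\vartheta,1/\vartheta]$. Put $Py=\varphi\langle\varphi',y\rangle/\langle\varphi',\varphi\rangle$, with the inner product of $\|\cdot\|$.

The stochastic matrix $\Pi_{ij}=A_{ij}\varphi_j/(\lambda_0\varphi_i)$ satisfies $\Pi_{ij}\ge\vartheta\mu_j\varphi_j$. By Doeblin's bound \cite{Seneta}, the $l$-th power of a stochastic matrix whose rows all dominate $\vartheta$ times a fixed probability vector is within $2(1-\vartheta)^l$ of its limit in the $\ell^\infty$ operator norm. Also $\max_i|(Ay)_i|\le C_0\|y\|$. Hence $\|A^l(I-P)\|\le C(\lambda_0(1-\vartheta))^l$ for all $l\ge0$. Summing the exponential series gives a dichotomy with $\zeta=\lambda_0(1-\vartheta/2)$.

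Finally, $\langle\varphi',r(0)\rangle$ is asymptotically Gaussian, with variance at least $c_0d^2$ by Lemma \ref{lem:soft}, and $\E\|r(0)\|^2\le Cd^2$. This gives \eqref{start}.

(ii) Take as reference points one interior and one boundary point, both at the origin, with weights $1$ and $\gamma$. The functions $|v|^2\sigma''(b)$ and $\sigma(b)$ are linearly independent, so $G_a^*\succ0$. Bounding the normal density by $p(0)$ gives $\E\sigma''(b)^2\le\frac85p(0)$ and $\E\sigma'''(b)^2\le\frac{72}7p(0)$. Hence
\[
K^*_{11}=d(d+2)\big(\E\sigma''(b)^2+\E\sigma'''(b)^2-24p(0)\big)+4d\,\E\sigma''(b)^2\le-12p(0)d^2 .
\]
With $s=1/(1+|b|)$, we have
\[
K^*_{22}=\E[(1-s)^2+s^4]\ge\tfrac12\E(1-s+s^2)^2\ge\tfrac9{32}.
\]
Moreover $K^*_{12}=K^*_{21}-4p(0)d$, so $K^*_{12}K^*_{21}\ge-4p(0)^2d^2$. Therefore
\[
\det K^*\le p(0)d^2\big(4p(0)-\tfrac{27}8\big)<0 .
\]
By Appendix \ref{app:reg} the kernels are continuous at the origin, and $\Gamma\le Cd\rho$. So for small $\rho$, Lemma \ref{lem:cluster} applies to every collocation set in $\{|x|\le\rho\}$. \qed

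\end{document}
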